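# Non-linear renewal theory for Cox's partial likelihood with staggered entry

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exact asymptotic significance levels are found for continuously monitored partial likelihood ratio tests of no covariate effect, against either a single alternative or a compact convex set of alternatives. Patients arrive in a Poisson process of fixed rate, covariates are bounded, censoring is independent of covariates and lifetimes, and the time on study has a finite mean. The baseline distribution is continuous and otherwise arbitrary, and follow-up need not be truncated. Although the partial likelihood ratio is not a martingale in calendar time, Wald's likelihood ratio identity holds for it in the limit, with the overshoot of a parametric submodel. If the time on study has a finite variance, the expected duration under an alternative is found up to $o(1)$, including a closed form for the cost of not knowing the baseline.

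*AMS subject classifications:* 60K05, 62L10, 62N03.

*Keywords and phrases:* excess over the boundary, proportional hazards, repeated significance tests, staggered entry.

## 1. Introduction

Non-linear renewal theory answers two questions about a sequential test: how often it rejects a true hypothesis, and how long it lasts. For a $k$-dimensional exponential family with immediate responses, both answers are classical. Under regularity conditions, the null probability that the log-likelihood ratio statistic exceeds $a$, within a time proportional to $a$, is asymptotic to a multiple of $a^{k/2}e^{-a}$. The mean first passage time under an alternative is known up to $o(1)$. See Lai and Siegmund [9], Woodroofe [16] and Lalley [10]. Kim and Woodroofe [7], [8] observed that staggered entry adds a stationary perturbation to the underlying random walk. In [8] they found the limiting excess and the expected passage time when there is also a slowly changing term, essentially a quadratic form in a finite-dimensional random walk. Their applications are to exponential lifetimes.

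The trials that motivate this theory are usually analysed with the model of Cox [4]. Suppose that patient $i$ enters at time $\tau_i$ with covariate $z_i\in\mathbb R^d$ and has cumulative hazard $e^{\theta'z_i}H(s)$, where $H$ is unknown and the *age* $s$ is measured from entry. The patient leaves at age $X_i$, by death ($\delta_i=1$) or censoring ($\delta_i=0$). At calendar time $t$ the risk set for age $s$ is $\mathcal R_t(s)=\{i:\tau_i+s\le t,\ X_i\ge s\}$, of size $r_t(s)$. The log partial likelihood ratio of $\theta$ to $0$ is

$$\ell_t(\theta)=\sum_{i:\ \delta_i=1,\ \tau_i+X_i\le t}\Big[\theta'z_i-\log\Big(\frac1{r_t(X_i)}\sum_{j\in\mathcal R_t(X_i)}e^{\theta'z_j}\Big)\Big].\tag{1}$$

The tests studied here reject $\theta=0$ at time

$$t_a=\inf\{t:Z_t>a\},\qquad Z_t=\max_{\theta\in\Theta}\ell_t(\theta),\tag{2}$$

where $\Theta$ is a non-zero point ($k=0$) or a compact convex set with non-empty interior ($k=d$).

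Gaussian approximations for such statistics are due to Sellke and Siegmund [12], Slud [13], Gu and Lai [5], and Bilias, Gu and Ying [3]. They neither detect the excess over the boundary nor reach probabilities of order $e^{-a}$. The closest second order results that we know concern ranks of two samples, observed in pairs without censoring or delay. In that setting Woodroofe [17], [18] studied error probabilities, and Nagai and Zhang [11] the expected sample size. With staggered entry, even Wald's bound $P_0[t_a<\infty]\le e^{-a}$ for $k=0$ is in doubt. The process $\ell_t$ makes a predictable jump whenever a patient reaches the age of an earlier death, so $e^{\ell_t}$ is not a supermartingale. The validity of the test under staggered entry is raised as a question by ter Schure et al. [14, Section 8.1].

This paper answers both questions for (2). It assumes Poisson entry at a fixed rate, bounded covariates, censoring independent of covariates and lifetimes, a continuous baseline, and $EX_1<\infty$. For all but countably many $\omega>0$, as $a\to\infty$,

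$$P_0[t_a\le\omega a]=\Big(\frac a{2\pi}\Big)^{k/2}e^{-a}\Big[\int_{\Theta\cap\{\omega\mu>1\}}\gamma(\theta)\sqrt{\frac{\det I(\theta)}{\mu(\theta)^k}}\,d\theta+o(1)\Big].\tag{3}$$

Here $\mu$ and $I$ are Kullback–Leibler and Fisher information rates, and $\gamma\in(0,1)$ is an overshoot constant. For $k=0$ we obtain $P_0[t_a<\infty]\sim\gamma e^{-a}$, so Wald's bound does hold for large $a$. If also $EX_1^2<\infty$, and $\theta\ne0$ is the point $\Theta$ or is interior to $\Theta$, then

$$E_\theta(t_a)=\frac{a+\rho-\nu+\kappa-k/2}{\mu}+o(1).\tag{4}$$

The constants $\rho$ and $\nu$ play the same roles as in [8], and $\kappa$ is the cost of the unknown baseline. For two equally likely treatments and unlimited follow-up, $\kappa=\frac12\log[(1+e^{|\theta|})/2]$. The limits are taken with the baseline, censoring distribution and entry rate fixed, and no uniformity in these is claimed.

The proofs compare $\ell_t$ with a true log-likelihood ratio. The difference $\zeta_t$ involves the whole empirical process, so it is not of the form treated in [8]. Moreover, (3) requires control of $e^{\zeta_t}$ at the stopping time. Two facts provide this control. First, $\zeta_t$ changes slowly relative to a clock that does not involve the covariates, and $e^{\zeta_t}$ has mean one at bounded times read from that clock. Second, the relative variance of the hazards among survivors is integrable over all ages, which limits the effect of small risk sets.

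Section 2 sets up the comparison and the lemmas. The theorems are in Section 3 and examples in Section 4.

## 2. Preliminaries

The following *Standing Assumptions* are in force throughout.

* The $\tau_i$ form a Poisson process of rate $\lambda$ on $(0,\infty)$, with counting function $N_t$. Independently of it, the triples of covariate, lifetime and censoring time are i.i.d.
* The covariate $z$ is bounded and has a non-singular covariance matrix. The censoring time takes values in $(0,\infty]$ and is independent of the covariate and lifetime.
* The lifetime has marginal survival function $e^{-\Lambda}$, which is continuous with $\Lambda(0)=0$. Also $P[\delta=1]>0$ and $EX<\infty$.
* $\Theta$ is as in (2). When $k=0$, its one point counts as interior, its boundary is empty, integration over $\Theta$ means evaluation, and $\det I$ is replaced by $1$.

Let $w_i=e^{\theta'z_i}$. Let $P_\theta$ be the Cox model whose baseline $H=H_\theta$ solves $Ee^{-wH(s)}=e^{-\Lambda(s)}$. This only reparametrizes the model, by $\Lambda$ in place of $H$. Call $(\tau_i,X_i,\delta_i)_{i\ge1}$ the *blinded data*. They have the same distribution under every $P_\theta$, and under $P_0$ they are independent of the covariates. Note that $\Lambda(X)$ is stochastically at most a unit exponential variable.

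Let $G(s)=P[X\ge s]$, and restrict ages to $\{G>0\}$. Put

$$m(s)=E_\theta(w\mid X\ge s),\qquad u_i(s)=\frac{w_i}{m(s)}-1,\qquad v(s)=E_\theta[u(s)^2\mid X\ge s].$$

The variables $1+u_i$ are bounded away from $0$ and $\infty$. Since $m=E(we^{-wH})/E(e^{-wH})$, differentiation in $H$ gives $d\Lambda=m\,dH$ and $d\log m=-v\,d\Lambda$. So $m$ is non-increasing, and

$$\kappa=\kappa(\theta):=\frac12\int v\,d\Lambda=\frac12\log\frac{m(0)}{\inf m}\tag{5}$$

is bounded on $\Theta$.

Let $\mathcal F_t$ be generated by the data observed up to time $t$, and let

$$\psi_i(x)=\delta_i\mathbf 1\{X_i\le x\}\log[1+u_i(X_i)]-\int_0^{x\wedge X_i}u_i\,d\Lambda .$$

Then $|\psi_i|\le C[1+\Lambda(X_i)]$, and the log-likelihood ratio of $P_\theta$ to $P_0$ on $\mathcal F_t$ is $L_t=\sum_{\tau_i\le t}\psi_i(t-\tau_i)$. In the *enlarged filtration*, where each outcome is revealed at entry, the log-likelihood ratio is the compound Poisson process $S_t=\sum_{\tau_i\le t}\psi_i(\infty)$. Writing $\ell_t=\ell_t(\theta)$,

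$$Z_t=S_t+\xi_t+\zeta_t+\chi_t,\qquad \xi_t=L_t-S_t,\quad\zeta_t=\ell_t-L_t,\quad\chi_t=Z_t-\ell_t.\tag{6}$$

Here $\xi_t$ is a sum over the patients still under observation, and corresponds to the stationary term of [8]. Let

$$\mu=\mu(\theta)=\lambda E_\theta\psi_1(\infty),\qquad I=I(\theta)=\lambda\int\Sigma(s)G(s)\,d\Lambda(s),$$

where $\Sigma(s)$ is the covariance matrix of $z$ given $X\ge s$, after weighting by $w/m(s)$. Both are continuous in $\theta$, $I$ is positive definite, and $\mu>0$ for $\theta\ne0$.

Let $K_t(s)$ count the deaths at ages at most $s$ that are observed by time $t$. Let $U_t(s)=\sum_{i\in\mathcal R_t(s)}u_i(s)$ and $\bar u_t=U_t/r_t$, with $0/0=0$. The *age filtration* at $s$ contains all entry times, all covariates, and each patient's history up to age $s$. For fixed $t$, $dM_t=dK_t-r_t(1+\bar u_t)d\Lambda$ defines a $P_\theta$-martingale in this filtration. With $g(x)=(1+x)\log(1+x)-x$,

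$$\zeta_t=-\int\log(1+\bar u_t)\,dK_t+\int U_t\,d\Lambda\tag{7}$$

and, equivalently,

$$\zeta_t=-\int\log(1+\bar u_t)\,dM_t-\int r_t\,g(\bar u_t)\,d\Lambda.\tag{8}$$

Events indexed by $a$ are *negligible* if, for some $c>0$, their probabilities are at most $\exp(-a^c)$ for all large $a$. The measure is $P_\theta$ unless another is named. Write $x\prec y$, or $x=O_\prec(y)$, if $\{|x|>a^\epsilon y\}$ is negligible for each $\epsilon>0$. Such a bound holds *simultaneously* in an index if the union of the exceptional events is negligible. Below, $C$ denotes a constant that may change, and times are at most $Ca$. Except in Lemma 6, the estimates of this section are uniform in $\theta\in\Theta$ and in other non-random indices.

Three elementary tools are needed. First, if $f$ is bounded and the set $\{i:x<\tau_i\le x',\ X_i\ge s\}$ has expected size $n$, then the sum over this set satisfies

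$$\sum f(z_i)-E_\theta\sum f(z_i)\prec1+\sqrt n,\tag{9}$$

simultaneously in $x,x',s$. For $f\ge0$, this follows from Bernstein's inequality on enclosing each set between two members of a family of polynomial size whose expected sizes differ by at most one. Taking $f=w$ and $f=1$ gives $\sum u_i(s)\prec1+\sqrt n$.

Second, a martingale $M$ with $M(0)=0$ and jumps bounded by $\beta$ satisfies

$$P[\sup|M|\ge x,\ \langle M\rangle_\infty\le y]\le2\exp\{-x^2/(2y+2\beta x)\}.\tag{10}$$

See [15]. By truncation, an integral against $dM_t$ is therefore $\prec\beta$ if its predictable integrand is $\prec\beta$ simultaneously in $s$ and its predictable variation is $\prec\beta^2$.

Third, let $q_j$ be the number of patients under observation at some time in $[j-1,j]$. It is Poisson with mean at most $\lambda(1+EX)$, and

$$|\ell_t-\ell_{t'}|\le Cq_j\log(2+N_j),\qquad t,t'\in[j-1,j].\tag{11}$$

The same bound holds for the first two derivatives in $\theta$. Indeed, deleting a patient removes at most one bounded term from (1), and changes a term with risk set of size $r$ by at most $C/r$. Different deaths have risk sets of different sizes. After the $q_j$ patients are deleted, the data at $t$ and $t'$ agree.

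For Lemmas 2 and 3, fix $\mu_0>0$, suppose that $\mu(\theta)\ge\mu_0$, and let

$$t_\pm=\frac a\mu\pm a^{0.55},\qquad h=a^{-0.02},\qquad \Phi_t=\frac{a^{-k/2}e^{Z_t}}{\int_\Theta e^{\ell_t(\vartheta)}d\vartheta}.$$

The first two lemmas are proved in the Appendix.

**Lemma 1.** *Simultaneously for $t\le Ca$, $\ |\xi_t|+|\zeta_t|\prec1$ and $|L_t-\mu t|+|Z_t-\mu t|\prec\sqrt a$.*

**Lemma 2.** *For all $t$ and all $a\ge1$, $\Phi_t\le C(1+N_t)^k$. Simultaneously for $t\in[t_-,t_+]$, $\chi_t+\Phi_t\prec1$. If $\theta$ is at distance at least $a^{-1/4}$ from the boundary of $\Theta$, then $E_\theta\chi_{t_-}\to k/2$ and, outside a negligible event,*

$$|\chi_t-\chi_{t_-}|\le h,\qquad \Phi_t=(2\pi\mu)^{-k/2}\sqrt{\det I}+o(1)\tag{12}$$

*for all $t\in[t_-,t_+]$, with a non-random bound on the $o(1)$.*

The next lemma treats large and small risk sets separately, as is done for ranks in [11]. Let $s_a=\sup\{s:G(s)\ge a^{-0.8}\}$, and define the clock

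$$A_t=\int_{(s_a,\infty)}r_t\,(dK_t+d\Lambda).$$

It is adapted, non-decreasing and right-continuous in $t$, and depends only on the blinded data.

**Lemma 3.** *$E(A_{t_+}-A_{t_-})\le Ca^{-0.05}$. Outside a negligible event,*

$$|\zeta_{t'}-\zeta_t|\le C(A_{t'}-A_t)+h\quad\text{for all }t_-\le t\le t'\le t_+.\tag{13}$$

*Proof.* We have $G(s_a)\ge a^{-0.8}\ge P[X>s_a]$. Hence $\Lambda(s_a)\le\log a$ and $s_a\le a^{0.8}EX$.

The integral against $K_t$ in $A_t$ counts the pairs $(i,j)$ with $\delta_j=1$, $s_a<X_j\le X_i$ and $\max(\tau_i,\tau_j)+X_j\le t$. Pairs with $i\ne j$ contribute at most $Ca^{1.55}P[X>s_a]^2$ to the expected increment. Pairs with $i=j$ and the integral against $\Lambda$ contribute at most $Ca^{0.55}P[X>s_a]$, since $\int_{(s_a,\infty)}G\,d\Lambda=P[X>s_a,\delta=1]$. This proves the first assertion.

Consider the ages above $s_a$ in (7). A term of the first integral is bounded, and appears or changes only when a new pair is counted. The second integral changes by at most $C$ times the increment of $\int_{(s_a,\infty)}r_t\,d\Lambda$. So these ages contribute at most $C(A_{t'}-A_t)$. It remains to show that the contribution $\zeta^o_t$ of $[0,s_a]$ has oscillation $\prec\beta:=a^{-0.1}$ on $[t_-,t_+]$.

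For $s\le s_a$, let $n=aG(s)\ge\beta^{-2}$. By (9), $r_t(s)/n$ is bounded away from $0$ and $\infty$ outside a negligible event. Fix $t<t'$, and let $\Delta$ denote increments from $t$ to $t'$. Since $E\Delta r\le Ca^{-0.45}n$, (9) gives, simultaneously in $s$,

$$\Delta r\prec\beta^2n,\qquad\Delta U\prec\beta\sqrt n,\qquad |\bar u_t|+|\bar u_{t'}|\prec n^{-1/2},\qquad\Delta\bar u\prec\beta n^{-1/2}.$$

By (8), with integrals over $[0,s_a]$,

$$-\Delta\zeta^o=\int\Delta\log(1+\bar u)\,dM_t+\int\log(1+\bar u_{t'})\,d(M_{t'}-M_t)+\int\Delta[r\,g(\bar u)]\,d\Lambda .$$

All three integrands are $\prec\beta$, and the two martingales have predictable variation $\prec\beta^2$. So $\Delta\zeta^o\prec\beta$, by (10). Similarly,

$$\sup_{s\le s_a}\Big|\int_0^s\frac{dK_t}{r_t}-\Lambda(s)\Big|\prec\beta,\tag{14}$$

because $dK_t/r_t-d\Lambda=dM_t/r_t+\bar u_t\,d\Lambda$ where $r_t>0$. These bounds hold simultaneously on a grid of times with unit spacing.

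Now let $t$ be a grid point and $t'\in[t,t+1]$. Only $O_\prec(1)$ patients are under observation during $[t,t+1]$. Each of them belongs to $\mathcal R_{t'}(s)\setminus\mathcal R_t(s)$ for $s$ in an interval $\mathcal J_i$, and no other patient belongs to this set. So

$$\Delta\log(1+\bar u)=\frac{\Delta U}{r_t}+O_\prec(n^{-3/2})=\frac{\Delta U+O_\prec(\beta)}{r_t}.$$

Each new death contributes $O_\prec(\beta)$ to (7). Therefore

$$\Delta\zeta^o=-\sum_i\int_{\mathcal J_i\cap[0,s_a]}u_i\,\Big(\frac{dK_t}{r_t}-d\Lambda\Big)+O_\prec(\beta),$$

simultaneously in $t'$. Since $u_i$ is bounded and monotone, (14) and integration by parts complete the proof. □

Let $Q_t(B)=E_0[e^{\ell_t};B]=E_\theta[e^{\zeta_t};B]$ for $B\in\mathcal F_t$. The first part of the next lemma is a familiar property of rank likelihoods. For the second, the age axis is cut into short intervals, a device also used with Girsanov's formula for mean field particle systems [6]. Relation (5) ensures that boundedly many intervals suffice.

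**Lemma 4.** *If $T<\infty$ is a function of the blinded data, then*

$$E_0[e^{\ell_T}\mid\text{blinded data}]=1.\tag{15}$$

*Further, events $B\in\mathcal F_t$, $t\le Ca$, that are $P_\theta$-negligible are also $Q_t$-negligible.*

*Proof.* Given the blinded data, the $z_i$ are i.i.d. under $P_0$. Order the factors of $e^{\ell_T}$ by age at death. All factors but the last are symmetric in the covariates of the last risk set. Averaging over permutations of those covariates replaces the last factor by $1$, and (15) follows by induction. In particular $Q_t$ is a probability, under which the blinded data observed by time $t$ have their usual law.

Suppose that $P_\theta(B)\le\exp(-a^c)$, and let $\epsilon=c/2$. For a set $\mathcal J$ of ages, put $V(\mathcal J)=\int_{\mathcal J}U_t^2r_t^{-1}d\Lambda$. Let $D(s)$ be the exponential of the right side of (7), with the integrals restricted to $[0,s]$. Then $D$ is the stochastic exponential of $\int f\,dM_t$, where $f=-\bar u_t/(1+\bar u_t)$. Also $D^2\exp\{-\int f^2r_t(1+\bar u_t)d\Lambda\}$ is the stochastic exponential of $\int(2f+f^2)dM_t$. Both are non-negative supermartingales. So there is a $C_0$ such that, if $\sigma$ is a stopping age with $V[0,\sigma]\le x$ and $B'\in\mathcal F_t$ is determined by age $\sigma$, then

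$$Q_t(B')\le E_\theta[D(\sigma);B']\le e^{C_0x}P_\theta(B')^{1/2}.\tag{16}$$

Let $s_*=\sup\{s:Er_t(s)\ge a^\epsilon\}$, with $\sup\emptyset=0$. Then $\Lambda(s_*)\le C\log a$. Given $r_t(s)=r\ge1$, $U_t(s)$ is a sum of $r$ bounded, centered, i.i.d. variables of variance $v(s)$. By Bernstein's inequality its conditional $L^{2p}$ norm is at most $C(\sqrt{prv}+p)$. Using also $P[r_t(s)<a^\epsilon/2]\le\exp(-a^\epsilon/8)$, we find

$$\|U_t(s)^2/r_t(s)\|_p\le C[p\,v(s)+p^2a^{-\epsilon}],\qquad s<s_*,\quad1\le p\le a^{\epsilon/2}.$$

Given $\eta>0$, use (5) to divide $[0,s_*]$ into at most $1+2\kappa/\eta$ consecutive intervals $\mathcal J_j$ with $\int_{\mathcal J_j}v\,d\Lambda\le\eta$. By Minkowski's inequality, $\|V(\mathcal J_j)\|_p\le C_1\eta p$ for large $a$, where $C_1$ does not depend on $\eta$. Let $x_j=2^ja^{\epsilon/4}$. Markov's inequality with $p=x_j/(eC_1\eta)$ gives

$$P_\theta[V(\mathcal J_j)\ge x_j]\le\exp\{-x_j/(eC_1\eta)\}.$$

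Let $B_j$ be the event that $j$ is the first index with $V(\mathcal J_j)\ge x_j$. Stop at the first $s$ with $V(\mathcal J_i\cap[0,s])=x_i$ for some $i\le j$, or at the end of $\mathcal J_j$ if there is none. Then $B_j$ is determined by this age, and (16) applies with $x=2x_j$. If $\eta$ is small enough, it gives $Q_t(B_j)\le e^{-x_j}$. Thus $V[0,s_*]\le Ca^{\epsilon/4}$ outside a $Q_t$-negligible event.

Next, $V(s_*,\infty)\le C\int_{(s_*,\infty)}r_t\,d\Lambda$. This integral has its usual law under $Q_t$. It is stochastically at most a sum of a Poisson$(a^\epsilon)$ number of unit exponentials. So $\{V[0,\infty)\ge C_2a^\epsilon\}$ is $Q_t$-negligible for some $C_2$. Finally, stopping when $V$ reaches $C_2a^\epsilon$ and using (16),

$$Q_t\big(B,\ V[0,\infty)<C_2a^\epsilon\big)\le\exp\{C_0C_2a^{c/2}-a^c/2\}.\qquad\square$$

**Lemma 5.** *Let $T$ be an $\mathcal F_t$-stopping time, and let $B\in\mathcal F_T$ be a $P_\theta$-negligible subset of $\{T\le Ca\}$. Then, for some $c'>0$ and all large $a$,*

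$$E_0[(1+N_T)^ke^{\ell_T};B]\le\exp(-a^{c'}).$$

*Proof.* By Lemma 4 there is a $c>0$ with $Q_j(B,\ \lceil T\rceil=j)\le\exp(-a^c)$ for all integers $j\le Ca+1$. Let $N=N_{Ca+1}$. On the blinded event

$$F=\{N\le a^2,\ \max_{j\le Ca+1}q_j\le a^{c/2}\},$$

(11) gives $\ell_T\le\ell_{\lceil T\rceil}+Ca^{c/2}\log a$. Summing over $j$ bounds the contribution of $F$ as required.

Up to time $Ca$, $\ell_t$ is a step function with at most $N^2$ jumps, at times of the form $\tau_i+X_j$. By (15), the conditional mean of $\sup_{t\le Ca}e^{\ell_t}$ given the blinded data is at most $1+N^2$. So $F^c$ contributes at most $E[(1+N)^{k+2};F^c]$, and $F^c$ is negligible. □

The last lemma is a renewal theorem for $L=S+\xi$. Let $\sigma_b=\inf\{t:L_t>b\}$.

**Lemma 6.** *Let $\theta\ne0$. Under $P_\theta$:*

*(i) As $b\to\infty$, $(L_{\sigma_b}-b,\xi_{\sigma_b})$ converges in total variation to a limit $(R,\xi^*)$. The variable $R$ is bounded, and $P[R>0]>0$.*

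*(ii) The oscillation of $(L,S)$ on $[\sigma_{b-\epsilon},\sigma_{b+\epsilon}]$ tends to $0$ in probability as $b\to\infty$ and then $\epsilon\to0$.*

*(iii) If $EX^2<\infty$, then for each $x$ the variables $\sup\{|\xi_t|:|L_t-b|\le x\}$, $b>0$, are uniformly integrable.*

*Proof.* The times at which the study becomes empty divide $(L,S)$ into i.i.d. cycles. Let $N^o$ be the number of patients in the first cycle. The associated renewal sequence is the probability $p_n$ that patient $n+1$ finds the study empty. Reversing time gives $p_n=P[X_j\le\tau_j,\ j\le n]$, which decreases to $p_\infty=e^{-\lambda EX}>0$. So $EN^o<\infty$. Generating functions give

$$\frac{EN^o(N^o-1)}{2(EN^o)^2}=\sum_{n\ge0}(p_n-p_\infty)\le\sum_{j\ge1}jP[X_j>\tau_j]=\lambda EX+\tfrac12\lambda^2EX^2 .$$

Let $\Xi_j$ be the sum of $\sup|\psi_i|$ over the patients of cycle $j$. By Wald's lemmas, $E\Xi_1<\infty$, and $E\Xi_1^2<\infty$ if $EX^2<\infty$. The common values $W_j$ of $L$ and $S$ at the ends of cycles form a random walk with finite positive drift. Its renewal measure gives mass at most $C(1+y)$ to any interval of length $y$. So, for $f\ge0$,

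$$E\sum_jf(\Xi_j)\mathbf 1\{|W_{j-1}-b|\le\Xi_j+x\}\le C\,E[f(\Xi_1)(1+x+\Xi_1)].\tag{17}$$

Since $|\xi_t|\le2\Xi_j$ in cycle $j$, (iii) follows on taking $f(y)=y\mathbf 1\{y>y_0\}$ with $y_0$ large.

Call a cycle *simple* if it has one patient, who has $w>m(0)$ and dies. In a simple cycle $L$ is non-increasing until its final jump, and its total increment is

$$\log w-wy-\log E(w_1e^{-w_1y}),\quad\text{evaluated at }y=H(X).$$

This function of $y$ is strictly concave and positive near $0$, and $H(X)$ has a density on $\{\delta=1\}$. So the step of the walk, and hence its first ladder height, has an absolutely continuous component on $(0,\infty)$. For such a walk, the excess over a high level converges in total variation to an absolutely continuous law [2, Chapters VI and VIII].

By (17), the probability that $L$ exceeds $b-1$ by the time the walk first exceeds $b-x$ is at most $CE[2+\Xi_1;\Xi_1>x-1]$. This tends to $0$ as $x\to\infty$, uniformly in $b$. Off that event, the quantities in (i) and (ii) are those of an independent copy of $(L,S)$ at a random level, namely $x$ minus the excess of the walk over $b-x$. As $b\to\infty$, this level converges in total variation to an absolutely continuous limit. Hence the laws in (i) satisfy Cauchy's criterion.

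For (ii), fix a path. Its oscillation on $[\sigma_{y-\epsilon},\sigma_{y+\epsilon}]$ tends to $0$ with $\epsilon$, unless $y$ is a discontinuity of $y\mapsto\sigma_y$ or an endpoint of $\{y:\sigma_y=t\}$ for a jump time $t$ of the path. There are countably many such $y$, so (ii) follows by Fubini's theorem.

Finally, $R$ is bounded because the jumps of $L$ are. For a large fixed $x$, with probability at least $1/2$ the walk enters $(b-x,b-1]$ before $L$ exceeds $b-1$. With probability bounded away from $0$, a run of simple cycles then takes $L$ over $b$ by a jump. So $P[R>0]>0$. □

Define $\gamma=\gamma(\theta)=Ee^{-R}\in(0,1)$ and $\rho=ER$. When $EX^2<\infty$, define $\nu=E\xi^*$.

## 3. Main results

There are three theorems: a form of Wald's likelihood ratio identity, the significance level, and the expected duration. The proof of the first contains most of the work for the other two. Let $R_a=Z_{t_a}-a$. With probability one, only one term of (1) appears or changes at a time, so $R_a\le C$.

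**Theorem 1.** *Let $\theta\ne0$ be an interior point of $\Theta$. For every bounded continuous $f$,*

$$\lim_{a\to\infty}E_0[e^{\ell_{t_a}(\theta)}f(R_a);\,t_a<\infty]=\lim_{a\to\infty}E_\theta f(R_a)=Ef(R).$$

*In particular, $E_0[e^{\ell_{t_a}(\theta)};t_a<\infty]\to1$.*

*Proof.* Steps 1 and 2 hold uniformly for all $\theta\in\Theta$ with $\mu(\theta)\ge\mu_0$.

*Step 1.* Let $\Gamma\in\mathcal F_{t_a}$ be the event that $t_-+\sqrt a<t_a\le t_+$, that $\Phi_{t_a}\le a^{0.1}$, and that (13) holds for times up to $t_a$. If $\theta$ is at least $a^{-1/4}$ from the boundary, require also that (12) hold up to $t_a$. By Lemmas 1–3, $\Gamma^c$ is negligible. We claim that

$$E_0[(1+N_{t_a})^ke^{\ell_{t_a}};\ \Gamma^c,\ t_a<\infty]\to0.\tag{18}$$

Lemma 5 covers the part where $t_a\le2a/\mu_0$. For $a'=2^ja$, $j\ge0$, the event $\{2a'/\mu_0<t_a\le4a'/\mu_0\}$ forces $Z_{2a'/\mu_0}\le a'$. By Lemmas 1 and 5, applied with $a'$ in place of $a$, its contribution is at most $\exp\{-(a')^{c'}\}$. Summing over $j$ proves (18).

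*Step 2.* Let $\Gamma'=\Gamma\cap\{A_{t_a}-A_{t_-}<h\}$ and

$$T_j=\inf\{t\ge t_-:A_t-A_{t_-}\ge jh\}.$$

On $\Gamma\setminus\Gamma'$ there is a $j\ge1$ with $T_j\le t_a$ and $A_{t_a}-A_{T_j}<h$. For this $j$, (13) gives $\zeta_{t_a}\le\zeta_{T_j}+Ch$. Each $T_j$ is a stopping time and a function of the blinded data. So, by (15),

$$E_\theta[e^{\zeta_{T_j}};T_j\le t_+]=E_0[e^{\ell_{T_j}};T_j\le t_+]=P[T_j\le t_+].$$

It follows from Lemma 3 that

$$E_\theta[e^{\zeta_{t_a}};\Gamma\setminus\Gamma']\le C\sum_{j\ge1}P[T_j\le t_+]\le\frac ChE(A_{t_+}-A_{t_-})\le Ca^{-0.03}.$$

On $\Gamma'$, $\zeta_{t_a}=\zeta_{t_-}+O(h)$. Define a probability $P^*$ by $dP^*=e^{\zeta_{t_-}}dP_\theta$. Then, uniformly over $\mathcal F_{t_a}$-measurable $\varphi$ with $|\varphi|\le1$,

$$E_0[e^{\ell_{t_a}}\varphi;\Gamma]=E_\theta[e^{\zeta_{t_a}}\varphi;\Gamma]=E^*[\varphi;\Gamma']+o(1).\tag{19}$$

*Step 3.* Two kinds of events have $P^*$-probability tending to $0$. First, suppose that $B$ is $P_\theta$-negligible, and let $p=P_\theta(B)$. Then

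$$P^*(B)\le\sqrt p+Q_{t_-}\big[P_\theta(B\mid\mathcal F_{t_-})>\sqrt p\,\big]\to0,$$

by Markov's inequality and Lemma 4.

Second, suppose that $B$ is a blinded event with $P(B)\to0$. Consider the complete data of the patients who enter by $t_-$, together with the blinded data of the others. For these data, $dP^*/dP_0=\exp(\ell_{t_-}-\xi_{t_-})$. So (15) gives

$$P^*(B)\le e^xP(B)+P^*[|\xi_{t_-}|>x].$$

Given $\mathcal F_{t_-}$, each patient under observation contributes a bounded mean to $|\xi_{t_-}|$, since the patient's hazard is at least a constant multiple of $d\Lambda$. By (15), the number of such patients has its usual law under $P^*$. Thus $E^*|\xi_{t_-}|\le C$, and $P^*(B)\to0$.

*Step 4.* Let $\Gamma''$ be the part of $\Gamma'$ on which every patient who entered by $t_-$ has left by $t_-+\sqrt a$. Its complement is contained in the union of a negligible event and a blinded event of probability at most

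$$Ca^{-0.03}+\lambda E(X-\sqrt a)_+ .\tag{20}$$

So $\Gamma''$ has probability tending to $1$ under both $P_\theta$ and $P^*$.

Form $L',S',\xi',\sigma'$ from the patients who enter after $t_-$, and let $b=a-Z_{t_-}+\xi_{t_-}$. Under either measure, $(L',S')$ is a time-shifted copy of the $P_\theta$-process $(L,S)$ and is independent of $b$. By (6), (12) and (13), on $\Gamma''$,

$$Z_t-a=L'_t-b+O(h),\qquad\xi_t=\xi'_t,\qquad t_-+\sqrt a\le t\le t_a.\tag{21}$$

By Lemma 1, outside a negligible event, $b\ge\mu a^{0.55}/2$ and $L'_t<b$ for $t\le t_-+\sqrt a$. Then (21) implies $\sigma'_{b-Ch}\le t_a\le\sigma'_{b+Ch}$. Conditioning on $b$ and using parts (i) and (ii) of Lemma 6,

$$(R_a,\xi_{t_a})\Rightarrow(R,\xi^*)\quad\text{under both }P_\theta\text{ and }P^*.\tag{22}$$

The theorem follows from (18), (19) and (22). □

**Theorem 2.** *Let $0<\omega<\infty$, and suppose that $\{\theta\in\Theta:\omega\mu(\theta)=1\}$ has measure zero (is empty, if $k=0$). Then (3) holds. If $0\notin\Theta$, then (3) also holds for $P_0[t_a<\infty]$, with the integral taken over all of $\Theta$.*

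*Proof.* We use the mixture device of [9] and [10], with partial likelihoods in place of likelihoods. By the definition of $\Phi_t$ and Fubini's theorem,

$$a^{-k/2}e^aP_0[t_a\le\omega a]=\int_\Theta p_a(\theta)\,d\theta,\qquad p_a(\theta)=E_0[e^{\ell_{t_a}(\theta)}e^{-R_a}\Phi_{t_a};\,t_a\le\omega a].$$

Let $\mu_0=1/(2\omega)$. Where $\mu(\theta)<\mu_0$, the event $\{t_a\le\omega a\}$ is negligible by Lemma 1. So $p_a\to0$ uniformly there, by Lemma 5 and the bound $\Phi_t\le C(1+N_t)^k$.

Where $\mu(\theta)\ge\mu_0$, (18) shows that the expectation may be restricted to $\Gamma$. Then (19) gives $p_a\le Ca^{0.1}$. The points within $a^{-1/4}$ of the boundary form a set of measure $O(a^{-1/4})$, so they contribute $o(1)$. At the remaining points, $p_a$ is uniformly bounded by (12) and (19). Since $t_a/a\to1/\mu$ on $\Gamma$, (12) and Theorem 1 give

$$p_a(\theta)\to\gamma(\theta)(2\pi\mu)^{-k/2}\sqrt{\det I}\ \mathbf 1\{\omega\mu>1\}$$

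at each interior point with $\mu\ge\mu_0$ and $\omega\mu\ne1$. Bounded convergence yields (3). If $0\notin\Theta$, the same proof applies to $\{t_a<\infty\}$, with $\mu_0=\min_\Theta\mu$. □

**Corollary 1.** *For each $\theta\ne0$, $\ P_0[\sup_t\ell_t(\theta)>a]\sim\gamma(\theta)e^{-a}$. In particular, this probability is less than $e^{-a}$ for all large $a$.*

For comparison, $P_0[\sup_tL_t>a]=E_\theta\exp(-L_{\sigma_a})\sim\gamma e^{-a}$ by Lemma 6. So the partial likelihood has the same constant as the true likelihood, which requires knowledge of $\Lambda$. Related asymptotics for random walks with stationary perturbations are in Araman and Glynn [1].

**Theorem 3.** *If $EX^2<\infty$ and $\theta\ne0$ is an interior point of $\Theta$, then (4) holds, with $\kappa$ given by (5).*

*Proof.* Let $T=t_a\wedge t_+$. Lemma 1, applied at the scales $2^ja$, shows that $E_\theta(t_a-T)\to0$. By Wald's lemma in the enlarged filtration and (6),

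$$\mu E_\theta T=E_\theta S_T=a+E_\theta[(Z_T-a)-\xi_T-\zeta_T-\chi_T].$$

Up to time $t_+$, each process in (6) is bounded by $C\sum_{\tau_i\le t_+}[1+\Lambda(X_i)]$. So negligible events contribute $o(1)$ to the expectation. Outside a negligible event, the four terms in brackets, and also $\zeta_{t_-}$ and $\chi_{t_-}$, are at most $a^{0.01}$ in absolute value. The bound (20) is now $O(a^{-0.03})$. Hence all these expectations may be restricted to $\Gamma''$, and (12) and (13) give

$$\mu E_\theta T=a+E_\theta[R_a-\xi_{t_a};\Gamma'']-E_\theta\zeta_{t_-}-E_\theta\chi_{t_-}+o(1).$$

On $\Gamma''$, (21) gives $|L'_{t_a}-b|\le C$ and $\xi_{t_a}=\xi'_{t_a}$. So the first expectation tends to $\rho-\nu$, by (22) and Lemma 6(iii). The last tends to $k/2$, by Lemma 2.

Finally, (8) gives $E_\theta\zeta_t=-\int E_\theta[r_tg(\bar u_t)]\,d\Lambda$. Given $r_t(s)=r\ge1$, $r\bar u_t^2$ has mean $v(s)$ and $r|\bar u_t|^3$ has mean $O(r^{-1/2})$. Since $g(x)=x^2/2+O(|x|^3)$, the integrand is at most $Cv(s)$ and tends to $v(s)/2$ as $t\to\infty$. By (5) and dominated convergence, $E_\theta\zeta_t\to-\kappa$. □

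**Corollary 2.** *Let $\Theta=\{\theta\}$, $EX^2<\infty$ and $a=\log(1/\alpha)$. For all small $\alpha$, $P_0[t_a<\infty]\le\alpha$. As $\alpha\to0$,*

$$E_\theta(t_a)-\inf E_\theta(T)=O(1),$$

*where the infimum is over all stopping times with $P_0[T<\infty]\le\alpha$, including those that use $\Lambda$ and see each outcome at entry.*

*Proof.* If such a $T$ has $E_\theta T<\infty$, then $\alpha\ge E_\theta e^{-S_T}\ge\exp(-\mu E_\theta T)$ by Jensen's inequality. Now apply Corollary 1 and Theorem 3. □

**Remark.** The law of $R$ has a description parallel to Theorem 3 of [8]. Let patients arrive on the whole time axis, and add an independent patient, distributed conditionally on $\delta=1$, who dies at time $0$. Let $J=[\inf_{t<0}(L_0-L_t)]_+$. Then

$$P[R>x]=\frac{\lambda P[\delta=1]}{\mu}\,E_\theta(J-x)_+,\qquad x\ge0.\tag{23}$$

Indeed, a death that raises the maximum of $L$ by $J$ produces an excess greater than $x$ for a set of levels of length $(J-x)_+$. Deaths occur at rate $\lambda P[\delta=1]$, and the maximum grows at rate $\mu$. So (23) follows from the ergodic theorem on averaging Lemma 6(i) over $b$.

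## 4. Examples

Consider two treatments, so that $z=0$ or $1$ with probability $1/2$ each.

**Example 1** (A fixed hazard ratio). Let $\Theta=\{\theta\}$. Then (2) is the anytime-valid logrank test of [14], computed in calendar time. Suppose that follow-up is unlimited, in the sense that $\Lambda$ is unbounded on $\{G>0\}$. Then $m(0)=(1+e^\theta)/2$ and $\inf m=\min(1,e^\theta)$, so that

$$\kappa=\frac12\log\frac{1+e^{|\theta|}}2,$$

whatever the baseline and censoring distributions.

If $EX^2<\infty$, Wald's lemma and Lemma 6 give $E_\theta(\sigma_a)=(a+\rho-\nu)/\mu+o(1)$. So the tests based on $\ell$ and on $L$ have asymptotically equal levels, and $E_\theta(t_a)-E_\theta(\sigma_a)\to\kappa/\mu$. For $e^\theta=2$ and no censoring,

$$\mu/\lambda=\tfrac32\log2-\tfrac98\log3+\tfrac14\approx0.0538,\qquad\kappa\approx0.203 .$$

In the limit, not knowing the baseline costs $\lambda\kappa/\mu\approx3.8$ patients. □

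**Example 2** (Repeated significance tests). Let $\Theta=[-\theta_1,\theta_1]$, and end the trial at time $\omega a$, with $\omega$ as in Theorem 2. The significance level is

$$\sqrt{\frac a{2\pi}}\;e^{-a}\Big[\int_{|\theta|\le\theta_1,\ \omega\mu(\theta)>1}\gamma(\theta)\sqrt{\frac{I(\theta)}{\mu(\theta)}}\,d\theta+o(1)\Big].$$

Here $I(\theta)=\lambda\int p(1-p)G\,d\Lambda$, where $p/(1-p)=\exp\{\theta-(e^\theta-1)H_\theta\}$. The rates $\mu$ and $I$ are $\lambda$ times quantities computed from a single patient. The overlap between patients caused by staggered entry affects the constant only through $\gamma$, which is determined by (23). □

## 5. Appendix

*Proof of Lemma 1.* We have $\max_jq_j\prec1$ and $\max_i\Lambda(X_i)\prec1$, where the maxima extend over times and entries up to $Ca$. So $\xi_t\prec1$ simultaneously in $t$, and $L$ varies by $O_\prec(1)$ on unit intervals. By (11), so do $\ell$ and its first two derivatives. It therefore suffices to consider a fixed $t$. Bernstein's inequality gives $S_t-\mu t\prec\sqrt a$, and hence $L_t-\mu t\prec\sqrt a$.

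Next, $U_t(s)^2\prec r_t(s)$ simultaneously in $s$. When $Er_t(s)\ge a^\epsilon$ this follows from (9). Otherwise $U_t^2\le Cr_t^2$ and $r_t\prec a^\epsilon$, and $\epsilon$ is arbitrary. Since $r_t$ vanishes beyond $\max_iX_i$, it follows that $\int U_t^2r_t^{-1}d\Lambda\prec1$. This integral bounds, up to a constant, both the second term of (8) and the predictable variation of the first. So $\zeta_t\prec1$, by (10).

For the derivatives we use the decomposition of the score in [12]. Let $\bar z(s)=E_\theta(wz\mid X\ge s)/m(s)$. Let $\hat z_t(s)$ and $\hat\Sigma_t(s)$ be the $w$-weighted mean and covariance of the covariates in $\mathcal R_t(s)$. The argument just given for $U_t$ shows that

$$|\hat z_t-\bar z|+|\hat\Sigma_t-\Sigma|\prec r_t^{-1/2},$$

simultaneously over ages with $r_t(s)\ge1$. Let $M^i$ be the compensated death indicator of patient $i$. Then

$$\nabla\ell_t(\theta)=\sum_{\tau_i\le t}\int_0^{t-\tau_i}(z_i-\bar z)\,dM^i-\int(\hat z_t-\bar z)\,dM_t .$$

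The last term is $\prec1$, by (10). The first differs by $O_\prec(1)$ from

$$Y_t=\sum_{\tau_i\le t}\int_0^\infty(z_i-\bar z)\,dM^i .$$

This is a centered compound Poisson process with covariance $tI$, whose jumps are at most $C[1+\Lambda(X_i)]$. Similarly, $-\nabla^2\ell_t(\theta)=\int\hat\Sigma_t\,dK_t$, and $\int r_t^{-1/2}dK_t\le2\sqrt{N_t}$. Also $\int\Sigma\,dK_t$ differs by $O_\prec(1)$ from $\sum_{\tau_i\le t}\delta_i\Sigma(X_i)$, which has mean $tI$. Therefore, simultaneously in $t$,

$$\nabla\ell_t(\theta)-Y_t\prec1,\qquad Y_t\prec\sqrt a,\qquad\nabla^2\ell_t(\theta)+tI\prec\sqrt a.\tag{24}$$

By concavity, $0\le\chi_t\le C|\nabla\ell_t(\theta)|\prec\sqrt a$. With (6), this gives the bound for $Z_t$. □

*Proof of Lemma 2.* If $k=0$, then $\chi_t=0$ and $\Phi_t=1$. Let $k=d$. The first three derivatives of $\ell_t$ are bounded by $CN_t$ on $\Theta$. Also $\Theta$ contains a fixed fraction of any small ball centered at one of its points. Integrating over a ball of radius of order $1/(1+N_t)$ about a maximizer $\hat\theta$ gives $\Phi_t\le C(1+N_t)^k$.

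The weights $e^{\vartheta'z}$ for different $\vartheta\in\Theta$ have bounded ratios, so $-\nabla^2\ell_t(\vartheta)\ge-C^{-1}\nabla^2\ell_t(\theta)$. By (24), outside a negligible event, the eigenvalues of $-\nabla^2\ell_t$ lie between $a/C$ and $Ca$ throughout $\Theta$, for all $t\in[t_-,t_+]$. Since $\ell_t(\hat\theta)\ge\ell_t(\theta)$, it follows that

$$\hat\theta-\theta\prec a^{-1/2},\qquad\chi_t\prec1,\qquad\nabla\ell_t(\hat\theta)\prec\sqrt a .$$

So, for each $\epsilon>0$ and outside a negligible event, $\ell_t\ge Z_t-1$ at all points of $\Theta$ within $a^{-1/2-\epsilon}$ of $\hat\theta$. Hence $\Phi_t\prec1$.

Suppose now that $\theta$ is at least $a^{-1/4}$ from the boundary. Outside a negligible event $\hat\theta$ is interior, and Taylor's theorem with (24) gives

$$\chi_t=\frac1{2t}Y_t'I^{-1}Y_t+O_\prec(a^{-1/2}).$$

The quadratic form has mean $d/2$. Both it and $\chi_t$ have polynomially bounded second moments, so $E_\theta\chi_{t_-}\to d/2$. Since $Y_t-Y_{t_-}\prec a^{0.275}$ simultaneously on $[t_-,t_+]$, we have $\chi_t-\chi_{t_-}\prec a^{-0.225}$. This gives the first part of (12).

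For the second part, on the ball of radius $a^{-0.4}$ about $\hat\theta$,

$$\ell_t(\vartheta)=Z_t-\tfrac t2(\vartheta-\hat\theta)'I(\vartheta-\hat\theta)+O_\prec(a^{-0.2}).$$

On the rest of $\Theta$, $\ell_t\le Z_t-a^{0.2}/C$. Thus

$$\int_\Theta e^{\ell_t(\vartheta)}d\vartheta=e^{Z_t}(2\pi/t)^{d/2}(\det I)^{-1/2}[1+o(1)],$$

and $t/a\to1/\mu$ uniformly on $[t_-,t_+]$. □
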